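\documentclass[11pt]{article}
\usepackage{times,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hspace*{\fill}$\Box$\medskip}

\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\Vol}{\operatorname{Vol}}
\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\be{\mathbf e}
\def\bzero{\mathbf 0}

\title{Faces of Polyhedra with $0,1$-Constraint Matrices and the Maximum Number of Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polyhedron $\{x\in\RR^d : Ax\le b\}$ with a $0,1$-matrix $A$ has at most $d!$ vertices. We prove that the bounded faces of the polyhedra attaining this bound, over all $d$, are exactly the Delzant (smooth) polytopes, up to lattice equivalence. Any other polytope with rational facet normals occurs as a face, for all large $d$, if we give up a number of vertices that depends only on the polytope.
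\end{abstract}

\section{Introduction}

For $A\in\{0,1\}^{m\times d}$ and $b\in\RR^m$, let $P=P(A,b)=\{x\in\RR^d : Ax\le b\}$, and write $EXT(P)$ for its vertex set. Elbassioni, Lotker and Seidel \cite{ELS} proved that $|EXT(P)|\le d!$. Call $P$ {\it extremal} if equality holds. Their example of an extremal polyhedron is the sum of the permutahedron and the negative orthant. Its bounded faces are products of permutahedra, so the only polygons among them are quadrilaterals and hexagons. Every extremal polyhedron has as many faces of each dimension as this example (Observation \ref{o-eq}). How different can the faces themselves be? This note gives a complete answer for bounded faces, when $d$ is allowed to grow.

Let $F\subseteq\RR^n$ be an $n$-dimensional polytope, $n\ge1$. A face of a polyhedron in $\RR^d$ is {\it equivalent} to $F$ if it is a translate of $\iota(F)$, for an injective linear map $\iota:\RR^n\to\RR^d$ with $\iota(\ZZ^n)=\ZZ^d\cap\iota(\RR^n)$. The polytope $F$ is {\it Delzant} if its facet normals are rational and, at every vertex, the primitive integer normals of the facets through that vertex form a basis of $\ZZ^n$.

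\begin{theorem}\label{t-main}
Let $F\subseteq\RR^n$ be an $n$-dimensional polytope with rational facet normals.
\begin{enumerate}
\item[(i)] Some extremal polyhedron has a face equivalent to $F$ if and only if $F$ is Delzant. In that case there is such a polyhedron in $\RR^d$ for every sufficiently large $d$.
\item[(ii)] Whether or not $F$ is Delzant, there are integers $\delta,N\ge0$ such that, for every $d>N$, some polyhedron in $\RR^d$ with a $0,1$-constraint matrix has exactly $d!-\delta$ vertices and a face equivalent to $F$.
\end{enumerate}
\end{theorem}

Thus simplices, associahedra and polygons with any number of edges all occur in extremal polyhedra. The dodecahedron does not occur even combinatorially, because every three-dimensional Delzant polytope has a triangular or quadrilateral facet \cite{De}. By (ii) it does occur in polyhedra with $d!-O(1)$ vertices, as does every combinatorial type of simple polytope.

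It is known that very special $0,1$-systems can represent all rational polytopes; see De Loera and Onn \cite{DO}. Permutahedra were recently used by Castillo and Ferroni \cite{CF} to construct $0,1$-polytopes with almost factorially many facets. The difficulty in (i) is that not a single vertex may be lost. This requires a regular triangulation of the whole cube into simplices of volume $1/d!$, with one link prescribed. The general existence theorem for such triangulations, due to Knudsen, Mumford and Waterman \cite{KKMS} (see also \cite{HPPS}), needs a dilation, and a dilation destroys the $0,1$-property. We raise the dimension instead.

The proof uses three known ideas: the resolution of toric singularities \cite{KKMS}, Stanley's pulling triangulations of compressed polytopes \cite{St}, and the wedge of Klee and Walkup \cite{KW}. The closest earlier argument is that of Haase and Melnikov \cite{HM}, who used repeated wedges to make every lattice polytope a face of a reflexive one. The new step is to carry out each wedge inside the cone over a cube, and to fill the rest of that cone with unimodular cones (Lemmas \ref{l-ext} and \ref{l-split}).

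Section \ref{s2} collects the facts about normal fans that we use, and Section \ref{s3} contains the construction.

\section{Preliminaries}\label{s2}

All polyhedra below have an integer constraint matrix and at least one vertex. For $x\in EXT(P(A,b))$, let $A_x$ be the set of nonzero rows that are tight at $x$. The cones $\cone(A_x)$ are the {\it cells} of $P$. They and their faces are the {\it normal cones} of $P$, and they subdivide the cone $C$ generated by the rows. We say that $P$ is a polyhedron {\it over} $C$. The cells are the domains of linearity of the support function $h_P(a)=\max\{a^Tx : x\in P\}$, $a\in C$. Conversely, a convex function on $C$ that is linear on each cone of a rational subdivision is the support function of a polyhedron over $C$. When $C$ is pointed, the primitive generators of the one-dimensional normal cones are the facet normals of $P$; we call them simply its {\it normals}.

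A cone is {\it unimodular} if it is generated by part of a lattice basis, and {\it singular} otherwise. We call $P$ {\it smooth} if all its normal cones are unimodular, and {\it smooth at infinity} if those in the boundary of $C$ are. The first observation is the equality case of the argument in \cite{ELS}.

\begin{observation}\label{o-eq}
An extremal polyhedron is smooth, and its number $f_j$ of $j$-dimensional faces depends only on $j$ and $d$.
\end{observation}

\begin{proof}
The $d!$ lattice polytopes $\conv(\{\bzero\}\cup A_x)$ lie in the unit cube, have disjoint interiors, and have volume at least $1/d!$. So each has volume exactly $1/d!$, which forces $A_x$ to be a basis of $\ZZ^d$, and together they fill the cube. Sorting the integer points of $[0,t]^d$ by the smallest normal cone containing them gives $\sum_k f_{d-k}\binom tk=(t+1)^d$ for all integers $t\ge0$. This determines the $f_j$.
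\end{proof}

The next operations are standard; see \cite[Sections 2.3, 2.5 and 4.3]{DRS}.

\begin{observation}\label{o-ops}
Let $P=P(A,b)$ be a polyhedron over a pointed cone $C$, and let $p\neq\bzero$ be an integer vector. The following hold for all small $\varepsilon>0$ and all large $M$.
\begin{enumerate}
\item[(a)] {\rm Pulling.} Let $p\in C$. Adding the inequality $p^Tx\le h_P(p)-\varepsilon$ replaces each cell containing $p$ by the cones generated by $p$ and a facet of that cell not containing $p$. The other cells remain, and $h_P$ is unchanged on every normal cone not containing $p$.
\item[(b)] {\rm Placing.} Let $p\notin C$, with $C+\cone(p)$ pointed. Adding the inequality $p^Tx\le M$ keeps all vertices and their cells. Each new cell is generated by $p$ and an old normal cone of codimension one.
\item[(c)] {\rm Refining.} For any right-hand side $b'$, the cells of $P(A,Mb+b')$ are the cells of the polyhedra $P(A_x,b')$, $x\in EXT(P)$. Here $b'$ is restricted to the rows in $A_x$.
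\end{enumerate}
\end{observation}

By linear programming duality, the restriction of $h_P$ to a face $E$ of $C$ depends only on the inequalities whose rows lie in $E$. The same is then true of the normal cones contained in $E$.

Suppose that a cone $D$ spans the kernel $H$ of an integer linear form $\lambda$. We regard a polyhedron over $D$ as a set of linear forms on $H$, with the lattice dual to the integer points of $H$.

\begin{observation}\label{o-lift}
Let $P$ be a polyhedron over $D$, and let $g$ be an integer vector with $\lambda(g)=1$. Let $P'$ be a polyhedron with $h_{P'}=h_P$ on $D$ and $h_{P'}(g)=0$. Suppose that $\sigma+\cone(g)$ is contained in a cell of $P'$ for every cell $\sigma$ of $P$. Then if $P$ has a face equivalent to a polytope $F$, so does $P'$.
\end{observation}

\begin{proof}
Extend each linear form $x$ on $H$ to a form $\hat x$ with $\hat x(g)=0$. This is a linear bijection onto the hyperplane $g^\perp$, and it identifies the two lattices. If $x$ is the vertex of $P$ with cell $\sigma$, then $h_{P'}=\hat x$ on the full-dimensional cone $\sigma+\cone(g)$, so $\hat x$ is a vertex of $P'$. Hence the face $P'\cap g^\perp$ of $P'$ contains the image of every bounded face of $P$. It is also contained in the image of $P$, because $h_{P'}=h_P$ on $D$. So these images are faces of $P'$.
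\end{proof}

We shall work in the cone over the unit cube,
$$
C_n=\{(a_0,a_1,\ldots,a_n)\in\RR^{n+1} : 0\le a_j\le a_0 \mbox{ for } j=1,\ldots,n\},
$$
and in its {\it halves} $C_n\cap\{a_i\le a_j\}$, where $i,j\ge1$ are distinct. The coordinate $a_0$ is the {\it height} of $a$. Let $C$ be one of these cones. Its integer points of height $1$ are its {\it corners}. Every integer point $a\in C$ of height $k$ is a sum of $k$ corners: the $t$-th has a $1$ in position $j$ exactly when $a_j\ge t$. The extreme rays of $C$ are the rays through its corners.

Let $E$ be a rational cone in $\RR^{n+1}$. We call $E+\cone(S)$ a {\it pyramid} over $E$, and denote it by $(S,E)$, if $S$ is a set of integer vectors that maps to a basis of $\ZZ^{n+1}/(\ZZ^{n+1}\cap\lin E)$. Its facets are obtained by deleting an element of $S$ or replacing $E$ by one of its facets. A pyramid over a unimodular cone is unimodular.

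\begin{observation}\label{o-pyr}
Let $(S,E)$ be a pyramid over a face $E$ of $C$, let $E'$ be a facet of $E$, and let $p\in E\setminus E'$ be a corner. Then $(S\cup\{p\},E')$ is a pyramid.
\end{observation}

\begin{proof}
One of the forms $a_j$, $a_0-a_j$, $a_j-a_i$ defining $C$ cuts $E'$ out of $E$. Its value at $p$ is $1$. Hence $p$ and the integer points of $\lin E'$ generate all integer points of $\lin E$.
\end{proof}

\section{Proof of Theorem \ref{t-main}}\label{s3}

The necessity in (i) follows from Observation \ref{o-eq}. At a vertex of a smooth polyhedron the primitive edge directions form a lattice basis, and those along a given face form a basis of the lattice of that face. Passing to dual bases shows that a polytope equivalent to this face is Delzant.

For the construction, we first make $F$ a face of a polyhedron over $C_n$ whose normals may have large heights. We then reduce all heights to $1$, one normal at a time.

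\begin{lemma}\label{l-start}
There is a polyhedron over $C_n$ that is smooth at infinity and has a facet equivalent to $F$. If $F$ is Delzant, it can be chosen smooth.
\end{lemma}

\begin{proof}
Let $U$ be the set of primitive outer facet normals of $F$. The right-hand sides that give a polytope with the same normal fan as $F$ form a relatively open rational cone. So there is such a polytope $F'$ with $h_{F'}$ integral on $U$. Put
$$
K=\{(t,a)\in\RR\times\RR^n : t\ge h_{F'}(a)\}.
$$
This cone is pointed and contains $\rho=(1,\bzero)$ in its interior. Its extreme rays are generated by the vectors $\tilde u=(h_{F'}(u),u)$, $u\in U$, and its facets are the graphs of $h_{F'}$ over the cells of $F$. If $F$ is Delzant, the generators of any facet of $K$, together with $\rho$, form a lattice basis.

Choose a lattice basis $\mu_0,\ldots,\mu_n$ of linear forms that are positive on $K\setminus\{\bzero\}$. To get one, complete a primitive form with this property to a basis, and add large multiples of it to the other members. In the coordinates $\mu_0+\cdots+\mu_n,\mu_1,\ldots,\mu_n$, the set $K\setminus\{\bzero\}$ lies in the interior of $C_n$. Let $C$ denote this copy of $C_n$. It suffices to construct the polyhedron over $C$.

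Start with the polar cone $K^\circ$, whose only cell is $K$, and place the corners of $C$ one after another. Every normal cone of the result is generated by a face $E$ of $K$ and some corners that are linearly independent modulo $\lin E$. Let $\Gamma$ be the closure of $C\setminus K$ if $F$ is Delzant, and the boundary of $C$ otherwise. In both cases the normal cones in $\Gamma$ are simplicial, and those among them that are faces of $K$ are unimodular.

We now resolve the cones in $\Gamma$ in the usual way. The index of a simplicial cone is the index of the group generated by its primitive generators $a_1,\ldots,a_r$ in the lattice of its span. A singular cone in $\Gamma$ contains a primitive integer vector $p=\sum\alpha_ia_i\ne\bzero$ with $0\le\alpha_i<1$. The smallest normal cone containing $p$ is singular, so $p\notin K$. Pulling $p$ replaces each maximal cone of $\Gamma$ containing $p$ by simplicial cones, whose indices are the old index multiplied by the nonzero $\alpha_i$. Since indices decrease, after finitely many steps all cones in $\Gamma$ are unimodular. Call the resulting polyhedron $R$. It still has $K$ as a cell, and $h_R=0$ on $K$.

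Let $A$ consist of $\rho$ and the normals of $R$, and let $b$ be given by $h_R$. Put $b'(\tilde u)=h_F(u)$ for $u\in U$, and $b'=0$ on all other rows. Let $P=P(A,Mb+b')$ with $M$ large, and apply Observation \ref{o-ops}(c). The cones in $\Gamma$ contain no rows other than their generators, so they are not subdivided. The cell $K$ is replaced by the cells of
$$
Q=\{(t,y) : t\le0,\ u^Ty\le h_F(u)-t\,h_{F'}(u)\mbox{ for all }u\in U\}.
$$
The section of $Q$ at $t=-s$ is $F+sF'$, so $Q=(\{0\}\times F)+K^\circ$. Its vertices are those of $\{0\}\times F$, and each of its cells is generated by $\rho$ and a facet of $K$. This proves the smoothness claims. The inequalities of $Q$ are among those of $P$, and the cells of $Q$ are cells of $P$. Hence $P\subseteq Q$ and $EXT(Q)\subseteq EXT(P)$, so $\{0\}\times F$ is a facet of $P$.
\end{proof}

The next lemma extends a normal fan from one facet to the whole cone.

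\begin{lemma}\label{l-ext}
Let $C$ be a cone $C_r$ or one of its halves. Let $D$ be a facet of $C$, given by the primitive form $\lambda\ge0$, and let $P$ be a polyhedron over $D$. Let $v\in C$ be an integer vector of height $k$ with $\lambda(v)=1$, and let $\gamma\in\RR$. Then there is a polyhedron $P'$ over $C$ with the following properties.
\begin{enumerate}
\item[(a)] We have $h_{P'}=h_P$ on $D$ and $h_{P'}(v)=\gamma$. The normals of $P'$ outside $D$ have height at most $k$.
\item[(b)] For every cell $\sigma$ of $P$, the cone $\sigma+\cone(v)$ is a cell of $P'$.
\item[(c)] Every other cell of $P'$ is a pyramid over a normal cone $\tau$ of $P$ in the relative boundary of $D$.
\item[(d)] If $k=1$, then every cell of $P'$ contains $v$, and each $\tau$ in (c) lies in a facet $D'\neq D$ of $C$ with $v\notin D'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $v=u_1+\cdots+u_k$ as a sum of corners, with $\lambda(u_1)=1$ and $u_2,\ldots,u_k\in D$. Put $v_t=u_1+\cdots+u_t$. Start with the polar cone of $C$, whose only cell is $(\emptyset,C)$. Pull $v_1$, then all other corners outside $D$, and then $v_2,\ldots,v_k$ in this order. We check that at every stage each cell is a pyramid $(S,E)$, where $E$ is a face of $C$ and $S$ consists of vectors already pulled.

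Suppose that the corner $p$ about to be pulled lies in the cell $(S,E)$. It spans an extreme ray of $C$ and is not in $S$, so $p\in E$. The cell is replaced by the cones $(S\cup\{p\},E')$, where $E'$ runs over the facets of $E$ not containing $p$. These are pyramids by Observation \ref{o-pyr}. When all corners outside $D$ have been pulled, every cell has $E\subseteq D$. The cell $(\{v_1\},D)$ appears at the first step and survives this phase, since it contains no other corner outside $D$.

Next suppose that $(\{v_t\},D)$ is a cell, and pull $v_{t+1}=v_t+u_{t+1}$. This vector lies in the relative interior of the face $\cone(v_t,u_{t+1})$ of that cell. Any cell $(S,E)$ containing it has the same face, so $v_t\in S$ and $u_{t+1}\in E$. Such a cell is replaced by
$$
\bigl((S\setminus\{v_t\})\cup\{v_{t+1}\},\,E\bigr)\qquad\mbox{and the cones}\qquad\bigl(S\cup\{v_{t+1}\},\,E'\bigr),
$$
where $E'$ runs over the facets of $E$ not containing $u_{t+1}$. The first is a pyramid because $v_{t+1}-v_t\in E$. The others are pyramids by Observation \ref{o-pyr}, because $S\cup\{v_{t+1}\}$ and $S\cup\{u_{t+1}\}$ generate the same group. In particular $(\{v_{t+1}\},D)$ is now a cell.

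Let $R$ be the final polyhedron. We have $h_R=0$ on $D$, and $(\{v\},D)$ is the only cell with $E=D$. Let $A$ consist of the pulled vectors and the normals of $P$, and let $b$ be given by $h_R$, so that $R=P(A,b)$. Every pulled vector is a normal of $R$, so the rows lying in a cell $(S,E)$ are the elements of $S$ and the normals of $P$ in $E$. Let $b'$ equal $h_P$ on the normals of $P$ and $0$ on the pulled vectors, and put $P'=P(A,Mb+b')$ with $M$ large.

The inequalities of $P'$ with rows in $D$ are those of $P$, so $h_{P'}=h_P$ on $D$. Since $S$ is linearly independent modulo $\lin E$, Observation \ref{o-ops}(c) replaces the cell $(S,E)$ by the pyramids $(S,\tau)$, where $\tau$ runs over the normal cones of $P$ in $E$ with $\dim\tau=\dim E$. This gives (b) and (c). Translating $P'$ by a multiple of $\lambda$ makes $h_{P'}(v)=\gamma$, which completes (a). If $k=1$, the first step produces the cells $(\{v\},D')$, where $D'$ runs over the facets of $C$ not containing $v$. The later steps only enlarge $S$ and shrink $E$, which gives (d).
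\end{proof}

\begin{lemma}\label{l-split}
Let $P$ be a polyhedron over $C_r$ that is smooth at infinity and has a face equivalent to $F$. Suppose that the largest height of a normal of $P$ is $k\ge2$. Then there is a polyhedron $P'$ over $C_{r+1}$ that is smooth at infinity, has a face equivalent to $F$, has no normal of height above $k$, and has fewer normals of height $k$ than $P$. If $P$ is smooth, then so is $P'$.
\end{lemma}

\begin{proof}
Let $w$ be a normal of height $k$. As $w$ is primitive, there is an $i\ge1$ with $0<w_i<k$. By the map $a\mapsto(a,a_i)$, identify $C_r$ with
$$
D=C_{r+1}\cap\{a_{r+1}=a_i\}.
$$
Put $\lambda=a_{r+1}-a_i$. Then $D$ is the common facet of the halves $C^+=C_{r+1}\cap\{\lambda\ge0\}$ and $C^-=C_{r+1}\cap\{\lambda\le0\}$.

Let $g$ be the corner with $g_0=g_{r+1}=1$ and, for $1\le j\le r$, with $g_j=1$ exactly when $w_j=k$. Put $v=w-g$. Since $g_i=0$, we have $\lambda(g)=1$ and $\lambda(v)=-1$. The height of $v$ is $k-1$, and all its coordinates lie between $0$ and $k-1$; the last one is $w_i-1$. Thus $g\in C^+$ and $v\in C^-$.

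Apply Lemma \ref{l-ext} to $C^+$ with the vector $g$ and the value $0$, and to $C^-$ with the vector $v$ and the value $h_P(w)$. The two support functions and the two normal fans agree on $D$. Together they give a fan subdividing $C_{r+1}$ and a continuous function $h$ that is linear on its cells.

We claim that $h$ is convex. It suffices to check this across each facet shared by two cells. Inside either half, $h$ is strictly convex across every such facet. A shared facet in $D$ is the cell $\sigma$ of some vertex $x$ of $P$, and it separates $\sigma+\cone(g)$ from $\sigma+\cone(v)$. On the first of these cones, $h$ is the extension $\hat x$ of $x$ with $\hat x(g)=0$. Now
$$
\hat x(v)=\hat x(w)-\hat x(g)=x(w)\le h_P(w)=h(v),
$$
with equality exactly when $w\in\sigma$. So $h$ is convex, and it is the support function of a polyhedron $P'$ over $C_{r+1}$. The two cones adjacent to $\sigma$ merge exactly when $w\in\sigma$, and no other cells merge. Hence the cells of $P'$ are:
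\begin{enumerate}
\item the pyramids of Lemma \ref{l-ext}(c), which are unimodular because $P$ is smooth at infinity;
\item the cones $\sigma+\cone(g)$ and $\sigma+\cone(v)$, for the cells $\sigma$ of $P$ with $w\notin\sigma$;
\item the cones $\sigma+\cone(g,v)$, for the cells $\sigma$ of $P$ with $w\in\sigma$.
\end{enumerate}
The vector $w=g+v$ is not extreme in a cell of the third kind, so it is not a normal of $P'$. The other normals in $D$ keep their heights, and those outside $D$ have height at most $k-1$. Observation \ref{o-lift} gives a face equivalent to $F$.

It remains to check smoothness. Let $E$ be a facet of $C_{r+1}$, and intersect it with a cell of the second or third kind. The intersection is generated by $\tau=\sigma\cap E$ and some subset of $\{g,v\}$. The cone $\tau$ lies in the relative boundary of $D$, so it is unimodular. Adding one of $g,v$ keeps it unimodular, as $\lambda(g)=1$ and $\lambda(v)=-1$. If both are added, then $w$ is one of the primitive generators of $\tau$. In that case the intersection is generated by the generators of $\tau+\cone(g)$, with $w$ replaced by $w-g$, and is again unimodular. So $P'$ is smooth at infinity. If $P$ is smooth, the same argument applies with $E=C_{r+1}$ and shows that $P'$ is smooth.
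\end{proof}

We can now finish the proof. Start with the polyhedron of Lemma \ref{l-start} and apply Lemma \ref{l-split} as long as possible. Each application lowers either the largest height or the number of normals having that height. So we reach a polyhedron $P_N$ over some $C_N$ all of whose normals are corners. It has a face equivalent to $F$, it is smooth at infinity, and it is smooth if $F$ is Delzant.

If all normals of a polyhedron over $C_d$ are corners, its cells cut the cube $C_d\cap\{a_0=1\}$ into lattice polytopes. Let $\Vol(\sigma)$ be $d!$ times the volume of the piece belonging to the cell $\sigma$. These positive integers add up to $d!$, and $\Vol(\sigma)=1$ when $\sigma$ is unimodular. The number of vertices is therefore
\begin{equation}\label{e-count}
d!-\sum_\sigma\bigl(\Vol(\sigma)-1\bigr).
\end{equation}
Let $\delta$ be the value of the sum for $P_N$. If $F$ is Delzant, then $\delta=0$.

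For $d>N$, identify $C_{d-1}$ with the facet $a_d=0$ of $C_d$. Obtain $P_d$ from $P_{d-1}$ by Lemma \ref{l-ext}, with the corner $v=\be_0+\be_d$ and $\gamma=0$. All normals of $P_d$ are corners, and $P_d$ has a face equivalent to $F$ by Observation \ref{o-lift}. We show by induction that the sum in (\ref{e-count}) remains $\delta$, and that
\begin{equation}\label{e-inv}
\mbox{every normal cone of $P_d$ in a facet $a_j=a_0$ of $C_d$ is unimodular.}
\end{equation}
Both statements hold for $d=N$. The facets of $C_d$ not containing $v$ are $a_d=0$ and $a_j=a_0$ for $1\le j<d$. By Lemma \ref{l-ext}(d) and (\ref{e-inv}) for $P_{d-1}$, the cells in Lemma \ref{l-ext}(c) are unimodular. The remaining cells satisfy $\Vol(\sigma+\cone(v))=\Vol(\sigma)$, so the sum is unchanged. Moreover, each singular normal cone of $P_d$ has the form $\tau$ or $\tau+\cone(v)$ for a singular normal cone $\tau$ of $P_{d-1}$. Such a $\tau$ lies in no facet $a_j=a_0$: for $j<d$ by induction, and for $j=d$ because $a_d=0$ on $\tau$. This proves (\ref{e-inv}).

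Thus $P_d\subseteq\RR^{d+1}$ has $d!-\delta$ vertices. For $d>N$ every cell contains $v$, so all vertices, and hence all bounded faces, lie on the facet $x_0+x_d=0$ of $P_d$. Use $x_0,\ldots,x_{d-1}$ as lattice coordinates on this facet. The inequality with normal $(1,a_1,\ldots,a_d)$ then has the left-hand side
$$
(1-a_d)x_0+a_1x_1+\cdots+a_{d-1}x_{d-1}.
$$
So the facet is a polyhedron in $\RR^d$ with a $0,1$-constraint matrix, with exactly $d!-\delta$ vertices and a face equivalent to $F$. This proves (ii) and the sufficiency in (i). \hspace*{\fill}$\Box$

\bigskip

Part (i) carries over to matrices with entries in $\{-1,0,1\}$. The argument of Observation \ref{o-eq}, applied in the cube $[-1,1]^d$, shows that such a polyhedron has at most $2^dd!$ vertices and is smooth if equality holds. Conversely, translate an extremal polyhedron $P$ so that all its vertices have positive coordinates, and consider
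$$
\{x\in\RR^d : (|x_1|,\ldots,|x_d|)\in P\}.
$$
This polytope is defined by the rows of $P$ with all choices of signs, and it agrees with $P$ on the positive orthant. So it has $2^dd!$ vertices, and every bounded face of $P$ is one of its faces. Hence, over all $d$ and up to equivalence, the faces of the polytopes in $\RR^d$ with a $\{-1,0,1\}$-constraint matrix and $2^dd!$ vertices are again exactly the Delzant polytopes.

\end{document}
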